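\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cost}[1]{\|#1\|_{\mathrm c}}

\title{A Simpler Proof That Succinct Infinite-Horizon Lyapunov and LQR Value Problems Are BQP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output energy of a linear system and the optimal cost of a linear-quadratic regulator (LQR) are basic measures of infinite-horizon performance. Serry and Liu proved that estimating them is $\BQP$-complete when the matrices are sparse and given by Boolean circuits, the initial state is a coordinate vector, and the system satisfies quantitative promises: dissipativity for the output energy, and stabilizability and detectability for the LQR cost. Their algorithm relies on a quantum Riccati solver built from contour integrals. We give a short proof of the same results, under the same promises, that uses no Riccati theory. After the dynamics are replaced by a quadratic penalty, the LQR cost is approximated using one diagonal entry of the inverse of a positive definite operator. In the Laguerre basis this operator is exactly a sparse matrix, so a geometric series and phase estimation suffice. We also shorten the hardness proof, and lower the sparsity it needs from five to three.
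\end{abstract}

\section{Introduction}

Two quadratic integrals are widely used to assess a linear system over an infinite horizon. For $\dot x=Ax$ with $A$ Hurwitz, initial state $b$, and output $c^\intercal x$, the output energy is
\begin{equation}\label{eq:J}
 J(b):=\int_0^\infty (c^\intercal e^{At}b)^2\dd t .
\end{equation}
It equals $b^\intercal Pb$, where $P$ solves the Lyapunov equation $A^\intercal P+PA+cc^\intercal=0$. For the controlled system $\dot x=Ax+Bu$, $x(0)=b$, the LQR value is
\begin{equation}\label{eq:V}
 V(b):=\inf_{u\in L_2}\int_0^\infty\bigl(\|Cx(t)\|^2+u(t)^\intercal Ru(t)\bigr)\dd t ,
\end{equation}
and it is usually computed from an algebraic Riccati equation.

Serry and Liu \cite{SL} formulated the estimation of these numbers, for sparse matrices described by circuits, as two promise problems, SLV and SLQRV. They proved that both are $\BQP$-complete. Their hardness proof embeds a quantum circuit in a dissipative system. Their membership proof block-encodes $R^{-1}$ and the Hamiltonian matrix, bounds the resolvent of the latter, approximates its stable spectral projector by contour quadrature, and recovers the Riccati solution with a pseudoinverse. The last two steps are imported from the quantum Riccati solver of Wang et al.\ \cite{Wang}.

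Other recent algorithms also need substantial machinery. Dalzell and Su \cite{DS} solve Riccati equations through a preconditioned version of the spectral projector. Huang et al.\ \cite{Huang}, whose aim is closest to ours, estimate finite-horizon LQR costs without constructing a Riccati solution. They discretize the state--costate equations by a Runge--Kutta method, and their conditioning analysis still goes through a Riccati equation.

In this work, we prove membership directly from the minimization problem \eqref{eq:V}, in three steps.
\begin{enumerate}
\item Replace the dynamics by a quadratic penalty. By stabilizability, a small violation of the dynamics is cheap to repair, so the value hardly changes.
\item Read the penalized value from a diagonal entry of $H^{-1}$, where $H$ is the operator of the penalized quadratic form. By detectability $H$ is well conditioned, so a short geometric series approximates $H^{-1}$.
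\item Write $H$ in the Laguerre basis, where it is sparse and block tridiagonal. Each term of the series is then exactly a diagonal entry of a power of a finite sparse symmetric matrix.
\end{enumerate}
There is no time step or finite horizon to analyze, and $R$ is never inverted by the algorithm. The only quantum subroutine is the general-purpose estimator of Janzing and Wocjan \cite{JW} for entries of matrix powers.

The ingredients are classical, and our contribution is their combination. Penalizing the dynamics is Balakrishnan's $\varepsilon$-technique \cite{Bal}. Laguerre expansion is a standard passage from continuous to discrete time, and Massoudi, Opmeer, and Reis \cite{MOR} use expansions of this kind to analyze a Riccati iteration. The bounds in our Lemma~\ref{lem:ls} are versions of the usual surjectivity and coercivity conditions for linear-quadratic problems; see, e.g., \cite{STA}. Polynomial approximation of inverses of banded operators goes back at least to \cite{DMS}.

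For hardness, we keep the construction of \cite{SL}: their copy-and-uncompute circuit, their use of Feynman's clock \cite{Fey}, and their choice of time scale. We shorten its verification. A one-line inequality for nilpotent contractions replaces the computation of the clock spectrum. It does not require orthogonal gates, so we can simply round $1/\sqrt2$, which also lowers the sparsity to three. No result of \cite{SL} or \cite{Wang} is assumed below.

\section{Preliminaries and Notation}

\subsection{Vectors, Signals, and Laguerre Functions}

We write $L_2(\R^k)$ for the square-integrable functions $[0,\infty)\to\R^k$. The symbol $\|\cdot\|$ stands for the Euclidean norm, the $L_2$ norm, or the induced operator norm, and $\intercal$ denotes the adjoint. Matrices act on functions pointwise. For a square matrix $E$, put
\[
 (T_Ef)(t):=\int_0^t e^{E(t-\tau)}f(\tau)\dd\tau .
\]
Thus $y=T_Ef$ is the unique solution of $\dot y=Ey+f$, $y(0)=0$. Young's convolution inequality gives $\|T_E\|\le\int_0^\infty\|e^{Et}\|\dd t$. We abbreviate $T:=T_{-I/2}$, so that $\|T\|\le2$.

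The Laguerre functions
\[
 \varphi_k(t):=e^{-t/2}\sum_{j=0}^k\binom kj\frac{(-t)^j}{j!},\qquad k=0,1,2,\dots,
\]
form an orthonormal basis of $L_2(\R)$ \cite[Sections 5.1 and 5.7]{Sze}. Termwise integration and Pascal's rule give
\begin{equation}\label{eq:shift}
 T\varphi_k=\varphi_k-\varphi_{k+1}.
\end{equation}

\subsection{Promise Problems and Quantum Computation}

Throughout, $\BPP$ and $\BQP$ are classes of promise problems, and hardness refers to classical polynomial-time Karp reductions. For a bit string or integer $y$, the ket $\ket y$ is the corresponding coordinate vector. We use two standard results. The first is the universality of Hadamard and Toffoli gates, combined with the usual error reduction.

\begin{fact}[\cite{Shi,Aha}]\label{fact:gates}
Every $\Pi\in\BQP$ has a polynomial-time uniform family of circuits $Y_r$, made of Hadamard, Toffoli, and NOT gates, with the following property. For $x\in\{0,1\}^r$, the probability $p_x$ of measuring $1$ on the first qubit of $Y_r\ket{x,\mathbf 0}$ is at least $2/3$ on yes-instances and at most $1/3$ on no-instances.
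\end{fact}

\begin{fact}[\cite{JW}]\label{fact:powers}
Let $X$ be a real symmetric matrix of order at most $2^\tau$, with $\|X\|\le1$ and at most $\tau$ nonzero entries per row. Suppose a given classical routine lists the positions of these entries in any row, and their values to $k$ binary places, in time polynomial in $\tau$ and $k$. Then a uniform quantum algorithm estimates any diagonal entry of $X^j$ to additive error $\eta$, with failure probability at most $\delta$, in time polynomial in $\tau$, $j$, $1/\eta$, and $\log(1/\delta)$.
\end{fact}

This algorithm runs phase estimation for $e^{\mathrm iX}$ on a coordinate vector and averages the $j$th powers of the sampled eigenvalues. In \cite{JW} the parameters are polylogarithmic in the order of $X$, which can always be arranged by padding $X$ with zeros.

\section{Problem Formulation}

The input model and both problems are those of \cite{SL}.

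\subsection{Succinct Sparse-Matrix Input Model}

A matrix is \emph{$s$-sparse} if no row or column has more than $s$ nonzero entries. It is presented by two Boolean \emph{lookup circuits}. The row circuit takes a row index and a slot number in $\{1,\dots,s\}$, and returns a column index and an entry. The first slots list the nonzero entries of the row once each. An unused slot $j$ returns the value zero and the out-of-range index obtained by adding $j$ to the number of columns. The column circuit does the same for columns. Entries are dyadic rationals $a2^{-q}$, written as words in a fixed, efficiently decodable encoding of numerator and exponent.

\begin{definition}[SLV]
Let $s,d$ be fixed positive integers. An instance specifies $n=2^\ell\ge2$ in binary, lookup circuits for an $s$-sparse $A\in\R^{n\times n}$, indices of coordinate vectors $b,c$, and rationals $\gamma>0$ and $0<a_0<a_1$. Each circuit, entry word, and rational takes at most $\ell^d$ bits. It is promised that
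\[
 \|A\|\le1,\qquad -\tfrac12(A+A^\intercal)\succeq\gamma I,\qquad
 \max\{\gamma^{-1},(a_1-a_0)^{-1}\}\le\ell^d,
\]
and that $J(b)\ge a_1$ (yes) or $J(b)\le a_0$ (no). Decide which case holds.
\end{definition}

\begin{definition}[SLQRV]
Let $D$ be a fixed positive integer. An instance specifies $n=2^\ell\ge2$ and $p,m\ge1$ in binary, lookup circuits for $A\in\R^{n\times n}$, $B\in\R^{n\times p}$, $C\in\R^{m\times n}$, and $R\in\R^{p\times p}$, the index of a coordinate vector $b$, and rationals $a_0<a_1$. Put
\[
 h:=\bigl(2+\lceil\log_2(1+\max\{n,p,m\})\rceil\bigr)^D\ge4 .
\]
Each matrix has at most $h$ slots, and each circuit, entry word, and threshold takes at most $h$ bits. It is promised that $R=R^\intercal\succ0$ and that there exist gains $F\in\R^{p\times n}$ and $G\in\R^{n\times m}$, not included in the input, with
\begin{gather}
 \|A\|,\ \|B\|,\ \|C\|,\ \|R\|,\ \|R^{-1}\|,\ \|F\|,\ \|G\|,\ (a_1-a_0)^{-1}\le h,\label{eq:data}\\
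 \|e^{(A-BF)t}\|,\ \|e^{(A-GC)t}\|\le he^{-t/h}\qquad(t\ge0).\label{eq:decay}
\end{gather}
It is also promised that $V(b)\ge a_1$ (yes) or $V(b)\le a_0$ (no). Decide which case holds.
\end{definition}

The first problem is a special case of the second, as observed in \cite{SL}.

\begin{proposition}[Embedding SLV into SLQRV]\label{prop:embed}
For fixed $s,d$ and every sufficiently large fixed $D$, SLV Karp-reduces to SLQRV, with the value and thresholds unchanged.
\end{proposition}

\begin{proof}
Take $p=m=1$, $B=0$, $C=c^\intercal$, and $R=1$. Then $u=0$ is optimal, so $V(b)=J(b)$. The new lookup circuits have $O(\ell)$ gates. For large $D$, the number $h=(\ell+3)^D$ exceeds $s$, $\ell^d$, and all description lengths. Dissipativity gives $\frac{\mathrm d}{\mathrm dt}\|x\|^2\le-2\gamma\|x\|^2$ along $\dot x=Ax$, so $\|e^{At}\|\le e^{-\gamma t}\le e^{-t/h}$. Hence \eqref{eq:data} and \eqref{eq:decay} hold with $F=0$ and $G=0$.
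\end{proof}

\section{Hardness Result}

The case $s=5$ of the next statement is \cite[Theorem 1]{SL}.

\begin{theorem}[Hardness of SLV]\label{thm:hard}
Fix $s\ge3$ and $d=5$. Every $\Pi\in\BQP$ Karp-reduces to SLV with thresholds $a_0=4/25$ and $a_1=9/25$. On inputs of length $r$, the reduction has the following properties.
\begin{enumerate}
\item The matrix $A$ and the rational $\gamma$ depend only on $\Pi$ and $r$.
\item The dimension is $2^\ell$, where $\ell=L+\lceil\log_2(L+1)\rceil$ and $L=L(r)$ is polynomially bounded.
\item The matrix $A$ is $3$-sparse and has a single eigenvalue $-\alpha$, with $\alpha=\Theta(\ell^{-1/2})$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:hard}}

\subsubsection{A Product of Dyadic Contractions}

Take $Y=Y_r$ from Fact~\ref{fact:gates} and add a flag qubit. Apply $Y$, copy the first qubit to the flag with a controlled NOT, and apply $Y^\intercal$ by running the gates in reverse order. If $Q$ projects onto first qubit $1$, this circuit is
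\[
 Y^\intercal(I-Q)Y\otimes I+Y^\intercal QY\otimes\mathrm{NOT}.
\]
Its amplitude from $\ket{x,\mathbf 0,0}$ to $\ket{x,\mathbf 0,1}$ is therefore $p_x$. Add identity gates and idle ancillas so that it has exactly $L$ gates and $L$ qubits, where $L$ is at least a constant $L_{\min}\ge8$ fixed below.

Replace every Hadamard gate by
\[
 \theta\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
 \theta:=2^{-L}\bigl\lfloor2^L/\sqrt2\bigr\rfloor .
\]
This multiplies the gate by the scalar $\sqrt2\,\theta\in[1-2^{1-L},1]$. All other gates are permutation matrices. The resulting matrices $U_1,\dots,U_L$ are thus dyadic, $2$-sparse, and of norm at most one. Since $(1-2^{1-L})^L\ge1-L2^{1-L}\ge\frac9{10}$,
\begin{equation}\label{eq:amp}
 \rho_x:=\bra{x,\mathbf 0,1}U_L\cdots U_1\ket{x,\mathbf 0,0}\in\bigl[\tfrac9{10}p_x,\ p_x\bigr].
\end{equation}

\subsubsection{The System and Its Output Energy}

Adjoin a clock register of $\lceil\log_2(L+1)\rceil$ qubits and, following \cite{SL}, set
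\[
 W:=\sum_{k=1}^L\ket k\!\bra{k-1}\otimes U_k,\qquad
 \alpha:=2^{-2L-1}\binom{2L}L,\qquad A:=\alpha(W-I).
\]
The blocks of $W$ lie in distinct block rows and block columns, so $\|W\|\le1$. Each application of $W$ advances the clock, so $W^{L+1}=0$. Hence $A$ is $3$-sparse, $\|A\|\le2\alpha\le1$, and $-\alpha$ is its only eigenvalue. Stirling's formula gives $\alpha=\Theta(L^{-1/2})=\Theta(\ell^{-1/2})$.

Let $b:=\ket0\otimes\ket{x,\mathbf 0,0}$ and $c:=\ket L\otimes\ket{x,\mathbf 0,1}$. Then $c^\intercal W^kb$ equals $\rho_x$ for $k=L$ and vanishes otherwise. Expanding $e^{At}=e^{-\alpha t}e^{\alpha tW}$ gives
\[
 J(b)=\rho_x^2\int_0^\infty e^{-2\alpha t}\frac{(\alpha t)^{2L}}{(L!)^2}\dd t
 =\rho_x^2\,\frac{(2L)!}{2^{2L+1}\alpha\,(L!)^2}=\rho_x^2 .
\]
By \eqref{eq:amp}, $J(b)\ge9/25$ on yes-instances and $J(b)\le1/9<4/25$ on no-instances.

\subsubsection{Dissipativity}

The inverse $(I-W)^{-1}=I+W+\dots+W^L$ has norm at most $L+1$. So for every real vector $v$,
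\[
 2v^\intercal(I-W)v=\|v-Wv\|^2+\bigl(\|v\|^2-\|Wv\|^2\bigr)\ge\|v-Wv\|^2\ge\frac{\|v\|^2}{(L+1)^2}.
\]
Thus the rational $\gamma:=\alpha/(2(L+1)^2)$ satisfies $-\frac12(A+A^\intercal)\succeq\gamma I$, and $\gamma^{-1}=O(L^{5/2})$. (The sharp form of this inequality, which we do not need, is due to Haagerup and de la Harpe \cite{HH}.)

\subsubsection{Encoding}

The nonzero entries of $A$ lie in $\{\pm\alpha,\pm\alpha\theta\}$. These numbers and $\gamma$ have $O(L)$ bits. Row $(k,y)$ of $A$ consists of the diagonal entry and, when $1\le k\le L$, row $y$ of $\alpha U_k$ at clock value $k-1$. For each fixed $k$, a circuit with $O(L)$ gates produces all its slots: it reads at most three bits of $y$, changes at most one, and attaches constants. Selecting among the $L$ clock values and the diagonal-only case takes $O(L^2)$ gates in all, hence $O(L^2\log L)$ bits. Columns are treated in the same way, using $U_{k+1}$.

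For a large enough constant $L_{\min}$, all these lengths, as well as $\gamma^{-1}$ and $(a_1-a_0)^{-1}=5$, are at most $L^5\le\ell^5$. The instance is computable in time polynomial in $r$, and only $b$ and $c$ depend on $x$. \qed

\section{Quantum Membership for the Infinite-Horizon LQR Value}

We now prove \cite[Theorem 2]{SL}.

\begin{theorem}[Membership for SLQRV]\label{thm:member}
Fix $D\ge1$. There is a uniform quantum algorithm that takes SLQRV data satisfying the representation and matrix promises, together with rationals $0<\varepsilon\le1$ and $0<\delta<1/2$, and returns $\widehat V$ such that $|\widehat V-V(b)|\le\varepsilon$ with probability at least $1-\delta$. Its running time is polynomial in the total input length, $1/\varepsilon$, and $\log(1/\delta)$. In particular, SLQRV belongs to $\BQP$.
\end{theorem}

We first view \eqref{eq:V} as a constrained least-squares problem. For $z=(x,u)$ in $\mathcal Z:=L_2(\R^n)\oplus L_2(\R^p)$, define a cost seminorm and a constraint operator by
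\[
 \cost z^2:=\|Cx\|^2+\langle u,Ru\rangle,\qquad
 Kz:=x-T\bigl((A+\tfrac12I)x+Bu\bigr).
\]
Put $\beta:=\varphi_0b=e^{-t/2}b$, a unit vector in $L_2(\R^n)$, and $\kappa:=h^7$.

\begin{lemma}[Least-squares formulation]\label{lem:ls}
Under \eqref{eq:data} and \eqref{eq:decay}:
\begin{enumerate}
\item[(a)] $V(b)=\inf\{\cost z^2:z\in\mathcal Z,\ Kz=\beta\}$.
\item[(b)] Every $f\in L_2(\R^n)$ equals $Kz$ for some $z\in\mathcal Z$ with $\cost z\le\kappa\|f\|$.
\item[(c)] Every $z\in\mathcal Z$ satisfies $\|z\|\le\kappa(\cost z+\|Kz\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be $A-BF$ or $A-GC$. The promises give $\|T_E\|\le h^2$ and $\|E\|\le h+h^2$.

For (a), write the dynamics as $\dot x=-\frac12x+\bigl((A+\frac12I)x+Bu\bigr)$, $x(0)=b$. By variation of constants, a pair $z\in\mathcal Z$ obeys them exactly when $Kz=\beta$. Every trajectory of finite cost lies in $\mathcal Z$, because it solves the stable equation $\dot x=(A-GC)x+(GCx+Bu)$, whose forcing is square integrable.

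For (b) and (c), let $z=(x,u)\in\mathcal Z$ and put $g:=Ax+Bu-Ex$. The equation $Kz=f$ says that $y:=x-f$ satisfies $y(0)=0$ and
\[
 \dot y=-\tfrac12y+(E+\tfrac12I)x+g=Ey+(E+\tfrac12I)f+g .
\]
Therefore
\begin{equation}\label{eq:solve}
 Kz=f\quad\Longleftrightarrow\quad x=f+T_E\bigl((E+\tfrac12I)f+g\bigr).
\end{equation}
When this holds, $\|x\|\le2h^4\|f\|+h^2\|g\|$, since $1+h^2(h^2+h+\frac12)\le2h^4$.

For (b), take $E=A-BF$, $x:=f+T_E(E+\frac12I)f$, and $u:=-Fx$. Then $g=0$, so $Kz=f$ by \eqref{eq:solve}. Moreover $\cost z\le\sqrt{h^2+h^3}\,\|x\|\le2h^6\|f\|\le\kappa\|f\|$.

For (c), take $E=A-GC$ and $f:=Kz$, so that $g=GCx+Bu$. We have $\|Cx\|\le\cost z$ and $\|u\|\le\sqrt h\,\cost z$, and hence $\|g\|\le h^2\cost z$. It follows that
\[
 \|z\|\le\|x\|+\|u\|\le2h^4\|Kz\|+(h^4+\sqrt h)\cost z\le\kappa(\|Kz\|+\cost z).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:member}}

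Set $\mu:=\lceil17\kappa^4/\varepsilon\rceil$ and $N:=16\mu^2\kappa^5$. For fixed $D$, both are polynomial in the input length and $1/\varepsilon$.

\subsubsection{Replacing the Dynamics by a Penalty}

Define
\[
 V_\mu:=\inf_{z\in\mathcal Z}\bigl(\cost z^2+\mu\|Kz-\beta\|^2\bigr).
\]
Parts (a) and (b) of Lemma~\ref{lem:ls} give $0\le V_\mu\le V(b)\le\kappa^2$. Given any $z$, part (b) supplies $z'$ with $K(z+z')=\beta$ and $\cost{z'}\le\kappa\|Kz-\beta\|$. By part (a) and the Cauchy--Schwarz inequality,
\[
 V(b)\le\bigl(\cost z+\kappa\|Kz-\beta\|\bigr)^2
 \le\Bigl(1+\frac{\kappa^2}\mu\Bigr)\bigl(\cost z^2+\mu\|Kz-\beta\|^2\bigr).
\]
Taking the infimum over $z$ yields
\begin{equation}\label{eq:penalty}
 0\le V(b)-V_\mu\le\kappa^2V_\mu/\mu\le\kappa^4/\mu .
\end{equation}

\subsubsection{The Value as a Diagonal Entry}

For $v=(\sigma,z)\in\R\oplus\mathcal Z$, let $Sv:=Kz-\sigma\beta$. Define the self-adjoint operator
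\begin{equation}\label{eq:H}
 H:=\operatorname{diag}(1,C^\intercal C,R)+\mu S^\intercal S,
 \qquad\text{so that}\qquad
 \langle v,Hv\rangle=\sigma^2+\cost z^2+\mu\|Sv\|^2 .
\end{equation}
Lemma~\ref{lem:ls}(c) gives $\|z\|\le\kappa(\cost z+\|Sv\|+|\sigma|)$, so $\|z\|^2\le3\kappa^2\langle v,Hv\rangle$ and $\|v\|^2\le4\kappa^2\langle v,Hv\rangle$. Also $\|S\|\le4h+3\le5h$, so $\|H\|\le26\mu h^2\le\mu\kappa$. Thus
\begin{equation}\label{eq:cond}
 \frac1{4\kappa^2}I\preceq H\preceq\mu\kappa I .
\end{equation}

Let $v_0:=(1,0)$ and $\omega:=\langle v_0,H^{-1}v_0\rangle$. If $\sigma=1$, Cauchy--Schwarz gives $1=\langle v_0,v\rangle^2\le\omega\langle v,Hv\rangle$, with equality at $v=H^{-1}v_0/\omega$. By \eqref{eq:H}, the infimum of $\langle v,Hv\rangle$ over $\sigma=1$ is $1+V_\mu$. Hence
\begin{equation}\label{eq:omega}
 1/\omega=1+V_\mu\le2\kappa^2 .
\end{equation}

Now put $X:=I-H/(\mu\kappa)$. By \eqref{eq:cond}, $\|X\|\le1-1/(4\mu\kappa^3)$. Using $e^{-t}\le1/t$, we get $\|X^N\|\le4\mu\kappa^3/N$, and so $\|X^NH^{-1}\|\le1/\mu$. The identity $H^{-1}=(\mu\kappa)^{-1}\sum_{j<N}X^j+X^NH^{-1}$ then shows that
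\begin{equation}\label{eq:series}
 \Bigl|\,\omega-\frac1{\mu\kappa}\sum_{j=0}^{N-1}\langle v_0,X^jv_0\rangle\Bigr|\le\frac1\mu .
\end{equation}

\subsubsection{Sparse Matrix Access}

Expand $x=\sum_k\varphi_kx_k$ and $u=\sum_k\varphi_ku_k$, with $x_k\in\R^n$ and $u_k\in\R^p$. Together with $\sigma$, these are orthonormal coordinates on $\R\oplus\mathcal Z$. We say that $x_k,u_k$ have \emph{level} $k$ and that $\sigma$ has level $0$. The matrices $C^\intercal C$ and $R$ act on each level separately. By \eqref{eq:shift}, the $k$th Laguerre coefficient of $Sv$ is
\[
 (Sv)_k=x_k-(A+\tfrac12I)(x_k-x_{k-1})-B(u_k-u_{k-1})-\mathbf 1_{\{k=0\}}\,\sigma b,
\]
where $x_{-1}=0$ and $u_{-1}=0$. This formula has two consequences.

First, $H$ and $X$ couple only equal or adjacent levels, so $X^jv_0$ is supported on levels at most $j$. Let $X_N$ be the principal submatrix of $X$ on the levels below $N$. It is symmetric, has order $1+N(n+p)$ and norm at most one, and satisfies
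\begin{equation}\label{eq:finite}
 \langle v_0,X^jv_0\rangle=\langle v_0,X_N^jv_0\rangle\qquad(0\le j<N).
\end{equation}

Second, $S$ is $O(h)$-sparse, and its rows and columns can be read from the lookup circuits of $A$ and $B$. To list a row of $S^\intercal S$, list the corresponding column of $S$ and then the rows of $S$ that it meets. The same procedure works for $C^\intercal C$. So by \eqref{eq:H}, each row of $X_N$ has $O(h^2)$ nonzero entries, which can be listed to any number of binary places in polynomial time. Fact~\ref{fact:powers} therefore applies to $X_N$.

\subsubsection{Estimating the Value}

Use Fact~\ref{fact:powers} to estimate each of the $N$ diagonal entries in \eqref{eq:finite} to error $1/N$, with failure probability at most $\delta/N$. Let $\widehat\omega$ be the sum of the estimates divided by $\mu\kappa$. Return $\widehat V:=1/\widehat\omega-1$, or $0$ if $\widehat\omega\le0$. The running time is as claimed.

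With probability at least $1-\delta$, all the estimates succeed. In that case \eqref{eq:series} and \eqref{eq:omega} give $|\widehat\omega-\omega|\le2/\mu\le\omega/2$, and so
\[
 |\widehat V-V_\mu|=\frac{|\widehat\omega-\omega|}{\widehat\omega\,\omega}\le\frac4{\mu\omega^2}\le\frac{16\kappa^4}\mu .
\]
Adding \eqref{eq:penalty} gives $|\widehat V-V(b)|\le17\kappa^4/\mu\le\varepsilon$.

To decide SLQRV, take $\varepsilon=1/(4h)\le(a_1-a_0)/4$ and $\delta=1/3$, and accept when $\widehat V>(a_0+a_1)/2$. \qed

\section{Completeness Results}

\begin{corollary}
SLV belongs to $\BQP$ for all fixed $s,d$, and it is $\BQP$-complete for $d=5$ and every fixed $s\ge3$. SLQRV is $\BQP$-complete for all sufficiently large fixed $D$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:embed} transfers membership (Theorem~\ref{thm:member}) from SLQRV to SLV, and hardness (Theorem~\ref{thm:hard}) from SLV to SLQRV.
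\end{proof}

In particular, a classical randomized polynomial-time algorithm for either complete problem would imply $\BPP=\BQP$.

\section{Discussion}

\subsection{Sparsity Two Is Classically Easy}

The condition $s\ge3$ in Theorem~\ref{thm:hard} cannot be relaxed unless $\BPP=\BQP$. To see this, we adapt the truncation argument in the discussion section of \cite{SL}. Dissipativity makes every diagonal entry of $A$ nonzero, so for $s\le2$ each column has at most one other nonzero entry. The vectors $b,Ab,\dots,A^kb$ are then supported on at most $k+1$ coordinates, found by following the column lookups from $b$.

Cutting off \eqref{eq:J} at time $t_*$ loses at most $e^{-2\gamma t_*}/(2\gamma)$. On $[0,t_*]$, the degree-$k$ Taylor polynomial of $e^{At}$ has error at most $e^{t_*}t_*^{k+1}/(k+1)!$. Both errors are exponentially small in $\ell$ for suitable $t_*$ and $k$ polynomial in $\ell$. Integrating the resulting polynomial decides SLV in deterministic polynomial time.

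\subsection{What the Simpler Proof Gives Up}

We chose the constants for brevity. The running time is polynomial, as Theorem~\ref{thm:member} asserts, but we do not match the explicit query count obtained inside the proof in \cite{SL}. The solvers of \cite{Wang,DS} also produce a block encoding of the whole Riccati solution. Our algorithm returns only the scalar $V(b)$, which is all that the completeness results require.

\section{Conclusion}

Under the promises of Serry and Liu, the succinct infinite-horizon LQR value reduces to diagonal entries of powers of a single sparse symmetric matrix. Stabilizability controls the error of the penalty, detectability controls the conditioning, and the Laguerre basis provides sparsity with no discretization error. Together with a shortened clock reduction, this proves the $\BQP$-completeness of SLV and SLQRV from two standard facts about quantum computation.

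\end{document}
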